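# Faithful Screening of Concave Utility Functions Without Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a discrete choice model with many item features, one would like to discard the irrelevant features without estimating a multivariate utility. Qi, Xu and Lafferty showed that an additive logit fit loses no relevant feature if the utility is concave, differentiable and boundary monotone, and the feature density is flat at the boundary. We show that with three or more alternatives, one extra coefficient per feature makes both boundary conditions unnecessary. In the population, this coefficient vanishes if and only if the feature is irrelevant. The utility need only be concave in that feature, it may vary across consumers, and the noise may have any continuous distribution. Without the extra coefficient, the additive fit can fail even for a smooth concave utility and uniform features. For $d$ correlated Gaussian features, we show that order $\delta^{-4}\log d$ purchases suffice to find all features of effect at least $\delta$, and that this is optimal for large $d$. With two alternatives, the dependence on $\delta$ becomes exponential.

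## 1. Introduction

A commuter picks a route, a household picks an apartment, and a survey respondent picks one of several product profiles. The discrete choice model (McFadden, 1973) describes each decision as the maximization of a noisy utility. When items have many features, a first task is to determine which features enter that utility. Diminishing returns make concavity a natural assumption.

Xu, Chen and Lafferty (2016) showed that the least squares additive approximation of a smooth convex function is *faithful*: it assigns a nonzero component to every relevant variable. They require a density that is flat at the boundary of a cube, and they show that faithfulness can fail for correlated Gaussian features. Qi, Xu and Lafferty (Theorem 3.1) proved faithfulness for the logit choice model. Besides a flatness condition, they require *boundary monotonicity*, a sign condition on $\partial_k f$ on the faces $x_k=0$ and $x_k=1$. To our knowledge, theirs is the strongest faithfulness theorem available for choice data.

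We keep their likelihood and add one regressor per feature. It measures how much an item resembles its competitors in that feature. Our main result, Theorem 3.1, compares with theirs as follows.

| | Qi, Xu and Lafferty | This paper |
|---|---|---|
| Feature distribution | positive density on a cube, flat at the boundary | any positive density; also discrete or unbounded features |
| Utility | jointly concave, differentiable, boundary monotone | concave in the screened feature |
| Consumers | common item utility | arbitrary unobserved types |
| Noise | extreme value | any i.i.d. atomless noise |
| Guarantee | no false negatives | no false negatives or false positives |
| Alternatives | $m\ge2$ | $m\ge3$ |
| Fitted model | additive | one extra regressor, built from the feature distribution |

The last two rows are the price of the improvement. We show that the unmodified fit can fail once boundary monotonicity is dropped, and that no method has our guarantee when $m=2$. For Gaussian features we also determine the sample complexity of screening, with no sparsity assumption.

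Several ingredients have precedents. That similar items compete for the same consumers was observed by Debreu (1960) and Tversky (1972). Menu-dependent regressors appear in the specification test of McFadden and Train (2000) and in the context models of Tomlinson and Benson (2021). Our sum-of-squares identity is of the kind behind the rank statistics of Lehmann (1951) and Chatterjee (2021). Ham, Imai and Janson (2024) use a known design to test attributes in conjoint experiments. Cherapanamjeri et al. (2025) show that triples, but not pairs, identify a correlated probit model on a finite set of items. Finally, our Gaussian analysis uses the idea that log-concave weighting reduces variance in relevant directions (Vempala, 2010; see also De, Nadimpalli and Servedio, 2022). That idea does not apply directly here, because a choice probability averaged over random competitors need not be log-concave.

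## 2. Discrete Choice Model

A consumer of type $S$ sees a menu of $m$ items with feature vectors $X_1,\dots,X_m\in\mathbb R^d$. Some coordinates may be discrete. Item $i$ has utility
$$U_i=f(X_i,S)+\epsilon_i .$$
The menu, the type and the noise vector are independent. The $\epsilon_i$ are i.i.d. with no atoms. We observe the menu and the indicators $Y_i=\mathbf 1\{U_i=\max_jU_j\}$, but not necessarily $S$. We write $X_{ki}$ for feature $k$ of item $i$, and $X_{-k,i}$ for its other features.

Extreme value noise gives the *logit model*, in which
$$p_i:=\mathbb P(Y_i=1\mid X_1,\dots,X_m,S)=\frac{e^{f(X_i,S)}}{\sum_je^{f(X_j,S)}} .$$
Qi, Xu and Lafferty study the logit model with utility $f(x)+\alpha^Tz+h(s)$, where $z$ holds the binary features. The term $h(s)$ cancels from all comparisons, so their model is a case of ours with $S$ constant.

Whatever the true noise, we fit utilities $V\in\mathbb R^m$ with the loss
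$$\ell(V)=-\sum_iY_iV_i+\log\sum_je^{V_j}.$$
The *additive fit* $\{f_k^*\}$ minimizes $\mathbb E\,\ell(V)$ over $V_i=\sum_kf_k(X_{ki})$, with centered components. Throughout, $\sigma(u)=1/(1+e^{-u})$.

## 3. Additive Faithfulness

### 3.1. Faithfulness With a Similarity Term

**Definition 3.1.** A distribution $Q$ on $\mathbb R^d$ is a *reference law* for feature $k$ if:

1. the product $Q^{\otimes m}$ has a density $\omega$ with respect to the law of the menu;
2. under $Q$, $x_k$ has a finite fourth moment, and its conditional law given $x_{-k}$ almost surely has at least three support points.

Feature $k$ is *irrelevant* if, for almost every $s$, $f(\cdot,s)$ agrees $Q$-almost everywhere with a function of $x_{-k}$.

For i.i.d. items we take $Q$ to be the law of one item, so that $\omega=1$. Subject to condition 2, the features of an item may then be dependent in any way. The factor $\omega$ is needed only when the items are not i.i.d.

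Let $r_k(x)=x_k^2-a(x_{-k})x_k-b(x_{-k})$ be the residual determined by
$$\mathbb E_Q[r_k\mid x_{-k}]=\mathbb E_Q[x_kr_k\mid x_{-k}]=0 .$$
It depends only on the first three conditional moments of $x_k$. Define the *similarity regressor*
$$c_{ki}=\omega\, r_k(X_i)\sum_{j\ne i}r_k(X_j).$$
Let $\phi=(\phi_1,\dots,\phi_m)$ be any function of $(X_{-k,1},\dots,X_{-k,m})$. Two natural choices are the rest of the additive fit, $\phi_i=\sum_{k'\ne k}f^*_{k'}(X_{k'i})$, and $\phi=0$. We fit one coefficient:
$$\theta_k^*=\arg\min_\theta R_k(\theta),\qquad R_k(\theta)=\mathbb E\big[\ell(\phi-\theta c_k)-\ell(\phi)\big].\tag{3.1}$$
If $R_k$ is decreasing on the whole line, we set $\theta_k^*=\infty$.

**Lemma 3.1.** *Let $m\ge3$ and let $Q$ be a reference law for feature $k$. For $X\sim Q$ and $U=f(X,s)+\epsilon$, put*
$$F_s(u)=\mathbb P(U\le u),\qquad H_s(u)=\mathbb E\big[r_k(X)\mathbf 1\{U\le u\}\big].$$
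*Then $R_k$ is finite and strictly convex, and*
$$R_k'(0)=-\frac{m(m-1)(m-2)}2\;\mathbb E\int H_S^2\,F_S^{m-3}\,dF_S .\tag{3.2}$$

The integrand is nonnegative. Effects at different utility levels, or for different consumers, therefore cannot cancel. This leads to our main result.

**Theorem 3.1.** (Exact Faithfulness) *Let $m\ge3$ and let $Q$ be a reference law for feature $k$. Suppose that $\mathbb E_Qf(X,s)^4<\infty$ for each $s$. Suppose also that, for each $(x_{-k},s)$, $f$ is concave in $x_k$ on an interval carrying the conditional law of $x_k$. Then, for every choice of $\phi$,*
$$\theta_k^*=0\ \text{ if feature } k \text{ is irrelevant},\qquad \theta_k^*>0\ \text{ otherwise}.$$

The proofs are in section 6. In the setting of Qi, Xu and Lafferty, the uniform distribution is a reference law, with $r_k=x_k^2-x_k+1/6$. We obtain the following.

**Corollary 3.1.** *Let $m\ge3$ and let the menu have any positive density on $[0,1]^{md_1}\times\{0,1\}^{md_2}$. Let the utility be $f(x)+\alpha^Tz+h(s)$, with $f$ continuous and concave in $x_k$. Then $\theta_k^*=0$ if and only if $f$ does not depend on $x_k$.*

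Three alternatives are needed in Theorem 3.1. Take the logit model with $m=2$, $f(x,s)=sx_k$ and $S$ a uniform random sign. Each item is then chosen with probability $1/2$ from every menu, exactly as when $f=0$. Theorems 3.2 and 4.2 show that pairs remain deficient even when all consumers share one utility.

### 3.2. The Unmodified Additive Fit

In least squares regression, independent features give faithfulness without boundary monotonicity. The analogous statement for choice data is false.

**Theorem 3.2.** *For every $m\ge2$ there is a concave $C^\infty$ function $f$ on $[0,1]^3$ that depends on $x_1$, and for which $f_1^*=0$ in the logit model with i.i.d. uniform items. For $m=2$, the choice is moreover independent of the pair $(X_{11},X_{12})$.*

This example satisfies every hypothesis of Qi, Xu and Lafferty except boundary monotonicity. The construction, in section 7, uses a utility with a large range. The next result, proved in section 8, shows that the range cannot be small.

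**Proposition 3.1.** *Consider the logit model with $m\ge2$ and a common continuous concave utility $f$ on $[0,1]^d$. Let the items be i.i.d. with a positive density under which $x_k$ is independent of $x_{-k}$, and $x_{-k}$ has a log-concave density. If*
$$\max f-\min f\le\max\{4\log(1+\sqrt2),\ \log(m-1)\},$$
*then $f_k^*=0$ implies that $f$ does not depend on $x_k$.*

## 4. Estimation Procedure

We now observe $N$ independent purchases from the logit model. The items are i.i.d. $N(0,\Sigma)$, for any positive definite $\Sigma$. In this section each $f(\cdot,s)$ is jointly concave and satisfies
$$|f(x,s)-f(x',s)|\le\Lambda\,\|\Sigma^{-1/2}(x-x')\|_2 .\tag{4.1}$$
Let $\nu_k^2=\operatorname{Var}(x_k\mid x_{-k})$. We measure the effect of feature $k$ by its mean squared marginal effect on the choice probability,
$$\Delta_k^2=\nu_k^2\;\mathbb E\Big(\frac{\partial p_1}{\partial X_{k1}}\Big)^2 .$$
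This quantity is defined by the true model, and it vanishes exactly when feature $k$ is irrelevant.

Let $\xi_k(x)=\nu_k(\Sigma^{-1}x)_k$ be the standardized residual of $x_k$ given $x_{-k}$. Let $\hat\xi_k$ be a linear function approximating it, chosen independently of the sample. If $\Sigma$ is known, take $\hat\xi_k=\xi_k$. For a failure probability $\alpha\in(0,1)$, set $t_N=\sqrt{\log(4d/\alpha)/N}$.

Joint concavity lets us replace (3.2) by two scores of lower degree. The first belongs to an additive quadratic term. The second belongs to a similarity term built from the linear residual.

**Score stage.** For each $k$, compute
$$\hat A_k=\frac1N\sum_{n=1}^N\Big(Y^{(n)}_1-\frac1m\Big)\hat\xi_k(X_1^{(n)})^2,\qquad 
\hat B_k=\frac1N\sum_{n=1}^NY_3^{(n)}\,\hat\xi_k(X_1^{(n)})\,\hat\xi_k(X_2^{(n)}).$$

**Selection stage.** Keep feature $k$ if $|\hat A_k|+|\hat B_k|>C_0t_N$.

Given the residuals, this takes $O(Nd)$ operations. It does not require knowledge of $\Lambda$.

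**Theorem 4.1.** *Let $m\ge3$. There are an absolute constant $C_0$ and a constant $C=C(m,\Lambda)$ with the following property. Suppose $t_N\le1$ and $\mathbb E_X(\hat\xi_k(X)-\xi_k(X))^2\le t_N$ for all $k$. With probability at least $1-\alpha$, the procedure discards every irrelevant feature and keeps every feature with $\Delta_k^2\ge Ct_N$.*

Thus order $\delta^{-4}\log(d/\alpha)$ purchases suffice to find all features with $\Delta_k\ge\delta$, however many features are relevant. The proof is in section 9.

### 4.1. Optimality

Say that a procedure *screens at level $\delta$* if, with probability at least $1/2$, it keeps all features with $\Delta_k\ge\delta$ and no irrelevant feature.

**Theorem 4.2.** *Let $\Sigma=I$ and $d\ge32$. Suppose a procedure using $N$ purchases screens at level $\delta$ for every concave $\Lambda$-Lipschitz utility common to all consumers.*

*(a) For $m\ge2$ and $\Lambda>0$ there is $c=c(m,\Lambda)>0$ such that, if $\delta\le c$,*
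$$N\ge c\min\{\delta^{-4}\log d,\ \sqrt{d\log d}\}.$$

*(b) There are absolute constants $\Lambda_0,c>0$ such that, if $m=2$, $\Lambda\ge\Lambda_0$ and $\delta\le c$,*
$$N\ge c\min\{e^{c/\delta^2}\log d,\ \sqrt{d\log d}\}.$$

The proof is in section 10. For fixed $m\ge3$ and $\Lambda$, small $\delta$, and $d\ge\delta^{-9}$, the sample complexity is therefore $\Theta(\delta^{-4}\log d)$. When $\Lambda\ge\Lambda_0$ and $\delta^2$ is a small multiple of $1/\log d$, triples require $O(\log^3d)$ purchases, while pairs require $\Omega(\sqrt d)$.

## 5. Discussion

With a third alternative and one extra coefficient, diminishing returns in a single feature suffice for exact screening of that feature. The method uses information about the feature distribution. This is available in a designed survey, and otherwise must be estimated from menus. For dependent items the factor $\omega$ may be large, and our guarantee there is a population statement only. The finite sample theory covers Gaussian features, with a constant that is exponential in $\Lambda^2$. We do not know the optimal dependence on $\Lambda$, or whether the same rate holds for all log-concave designs.

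## 6. Proof of Theorem 3.1

Fix $k$, and write $r=r_k$ and $r_i=r_k(X_i)$. Since $r$ is a projection residual, $\mathbb E_Qr^2\le\mathbb E_Qx_k^4<\infty$. A monic quadratic has at most two roots, so $\mathbb E_Q[r^2\mid x_{-k}]>0$ almost surely. We also use $\mathbb E_Q$ for expectations in the model whose menu has law $Q^{\otimes m}$.

*Proof.* (of Lemma 3.1) The loss is $2$-Lipschitz in the maximum norm, and each $c_{ki}$ is integrable. So $R_k$ is finite and can be differentiated under the expectation. The loss is strictly convex along every direction that is not a multiple of $(1,\dots,1)$. Moreover,
$$c_{k1}-c_{k2}=\omega\,(r_1-r_2)\sum_{j\ge3}r_j$$
is nonzero with positive probability. Hence $R_k$ is strictly convex.

Let $\pi_i=e^{\phi_i}/\sum_je^{\phi_j}$. The factor $\omega$ changes the law of the menu to $Q^{\otimes m}$, so
$$R_k'(0)=\sum_{i\ne j}\mathbb E_Q[(Y_i-\pi_i)r_ir_j].$$
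Given all the $X_{-k,l}$, the $\pi_i$ are fixed and the $r_i$ are independent and centered. The terms containing $\pi_i$ therefore vanish, and symmetry gives $R_k'(0)=m(m-1)\mathbb E_Q[Y_1r_1r_2]$. Since $\sum_iY_i=1$,
$$0=\mathbb E_Q[r_1r_2]=2\,\mathbb E_Q[Y_1r_1r_2]+(m-2)\,\mathbb E_Q[Y_3r_1r_2].$$
Given $S$, the pairs $(X_i,U_i)$ are i.i.d., and $F_S$ is continuous. Conditioning also on $U_3$ gives
$$\mathbb E_Q[Y_3r_1r_2\mid S]=\int H_S^2F_S^{m-3}\,dF_S .\tag{6.1}$$
These identities prove (3.2). □

*Proof.* (of Theorem 3.1) If feature $k$ is irrelevant, then $\mathbb E_Q[r\mid x_{-k}]=0$ gives $H_s\equiv0$ for almost every $s$. So $R_k'(0)=0$ and $\theta_k^*=0$. By Lemma 3.1, it remains to show that $R_k'(0)=0$ implies irrelevance.

If $R_k'(0)=0$, the integral in (6.1) vanishes for almost every $s$. Fix such an $s$, drop it from the notation, and let $V=f(X,s)$ with $X\sim Q$.

*Step 1: removing the noise.* The variable $F(U)$ is uniform on $(0,1)$, so $H(U)=0$ almost surely. Thus the values of $F$ at zeros of $H$ are dense in $[0,1]$. By Cauchy–Schwarz,
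$$|H(u)-H(u')|^2\le\mathbb E_Qr^2\cdot|F(u)-F(u')|,$$
so $H\equiv0$. The finite signed measure with distribution function $H$ is then zero. Taking its Fourier transform,
$$\mathbb E_Q[re^{\mathrm i\lambda V}]\;\mathbb E e^{\mathrm i\lambda\epsilon}=0\qquad\text{for all }\lambda\in\mathbb R .$$
The second factor is nonzero near $\lambda=0$, so the first factor vanishes there. Since $\mathbb E_Q|r|V^2<\infty$, we may differentiate it twice, which gives
$$\mathbb E_Q[rV]=\mathbb E_Q[rV^2]=0.\tag{6.2}$$

*Step 2: the utility is affine in $x_k$.* Condition on $x_{-k}$. The quadratic $r$ changes sign at two interior points $t_1<t_2$ of the convex hull of the conditional support. Otherwise $r$, or $(x_k-t)r$ for a root $t$ of $r$, would have one sign on the support and vanish at no more than two points. This would contradict the orthogonality of $r$ to affine functions.

Let $l$ be the affine function of $x_k$ that agrees with $V$ at $t_1$ and $t_2$. By concavity, $V-l\ge0$ on $[t_1,t_2]$ and $V-l\le0$ outside. Hence $r(V-l)\le0$, and
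$$\mathbb E_Q[rV\mid x_{-k}]=\mathbb E_Q[r(V-l)\mid x_{-k}]\le0 .$$
By (6.2), equality holds almost surely. So $V=l$ almost surely where $r\ne0$. At the roots, $V=l$ by construction. Thus $V=\beta_0(x_{-k})+\beta_1(x_{-k})x_k$ almost surely.

*Step 3: the slope vanishes.* Orthogonality now gives
$$\mathbb E_Q[rV^2\mid x_{-k}]=\beta_1^2\,\mathbb E_Q[rx_k^2\mid x_{-k}]=\beta_1^2\,\mathbb E_Q[r^2\mid x_{-k}].$$
By (6.2), $\beta_1=0$ almost surely. So feature $k$ is irrelevant. □

## 7. Proof of Theorem 3.2

We first choose level sets for which a feature has no visible effect on noiseless choices. We then apply the classical exponential transformation to make the utility concave, and finally correct for the noise.

**Lemma 7.1.** *Let $m\ge2$. Let $W_1,\dots,W_m$ be i.i.d. with a continuous distribution function $\Phi$. Suppose $\Phi$ is $C^\infty$ on a bounded open interval $J$, with $\Phi'>0$ and $\Phi''>0$ there. Then there are $\tau_0>0$ and a concave, Lipschitz, $C^\infty$ function $g$ on $[-\tau_0,\tau_0]\times\mathbb R$, with $\partial_\tau g(0,\cdot)\not\equiv0$ on $J$, such that in the logit model with utilities $g(\tau_i,W_i)$:*

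*(a) if $\tau_2,\dots,\tau_m$ are independent of each other and of the $W_i$, and uniform on $[-\tau_0,\tau_0]$, then item 1 is chosen with probability $1/m$ for every $\tau_1$;*

*(b) if $m=2$, then item 1 is chosen with probability $1/2$ for every $(\tau_1,\tau_2)$.*

*Proof. Step 1: two perturbations.* For $a,b\in C_c^\infty(J)$, define
$$\mathcal L(b)=\int(1-\Phi)^{m-1}b'=(m-1)\int(1-\Phi)^{m-2}\Phi'\,b,\qquad \mathcal M(a,b)=\int ab'=-\int a'b .$$
Choose $a_0\not\equiv0$ with $\mathcal L(a_0)=0$, and let $O=\{a_0\ne0\}$. On $O$, the density of $\mathcal L$ is positive, while $a_0'$ takes both signs. So $\mathcal L$ and $\mathcal M(a_0,\cdot)$ are linearly independent on $C_c^\infty(O)$. Choose $e_1,e_2\in C_c^\infty(O)$ on which this pair of functionals takes the values $(1,0)$ and $(0,1)$.

Let $\zeta\in C_c^\infty(J)$ equal $1$ on $\operatorname{supp}a_0$, and put
$$b_0=\eta\big(-\zeta^2+\mathcal L(\zeta^2)e_1+\mathcal M(a_0,\zeta^2)e_2\big).$$
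Then $\mathcal L(b_0)=\mathcal M(a_0,b_0)=0$. Fix $\eta>0$ so small that
$$2b_0\Phi'^2<\Phi''a_0^2\quad\text{on }\operatorname{supp}a_0.\tag{7.1}$$
This is possible because $a_0^2$ is bounded away from zero on the supports of $e_1$ and $e_2$, and $b_0=-\eta$ on the rest of $\operatorname{supp}a_0$.

*Step 2: the level sets.* For $\gamma\in\mathbb R^3$, let $a=a_0+\gamma_0e_1$ and $b=b_0+\gamma_1e_1+\gamma_2e_2$. For $u\in\operatorname{supp}\zeta$, define $\psi(\tau,u)\in J$ by
$$\Phi(\psi(\tau,u))=\Phi(u)+\tau a(u)+(\tau^2-\tau_0^2/3)\,b(u).\tag{7.2}$$
Elsewhere set $\psi(\tau,u)=u$, so that (7.2) holds for all $u$. Take $\tau_0$ small and $|\tau|,\|\gamma\|\le\tau_0$. Then $\psi$ is well defined and smooth, $\psi_u\ge1/2$, and the first and second derivatives of $\psi$ are uniformly bounded. On $J$,
$$\psi_\tau=\frac{a+2\tau b}{\Phi'(\psi)},\qquad \psi_{\tau\tau}=\frac{2b\,\Phi'(\psi)^2-\Phi''(\psi)(a+2\tau b)^2}{\Phi'(\psi)^3}.$$
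After decreasing $\tau_0$ if necessary, we have, uniformly in $\tau$, $u$ and $\gamma$,
$$\psi_{\tau\tau}\le0,\qquad\psi_{\tau u}^2\le C|\psi_{\tau\tau}|.\tag{7.3}$$
Indeed, on $\operatorname{supp}a_0$, (7.1) and compactness bound $\psi_{\tau\tau}$ above by a negative constant. Off that set, $a=0$ and $b=-\eta\zeta^2$, so $\psi_{\tau\tau}\le-\zeta^2/C'$ and $|\psi_{\tau u}|\le C'|\zeta|$ for some $C'$.

*Step 3: concavity.* Let $\zeta_1\ge0$ be smooth, compactly supported, and equal to $1$ on $\operatorname{supp}\zeta$. Define an increasing bijection $K$ of $\mathbb R$ by $K(0)=0$ and $K'(u)=\exp(M\int_0^u\zeta_1)$. The Hessian of $(\tau,y)\mapsto\psi(\tau,K^{-1}(y))$ is congruent to
$$\begin{pmatrix}\psi_{\tau\tau}&\psi_{\tau u}\\ \psi_{\tau u}&\psi_{uu}-M\zeta_1\psi_u\end{pmatrix}.$$
By (7.3), this is negative semidefinite for a large $M$ that does not depend on $\gamma$. Fix such an $M$.

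Let $u(\tau,\cdot)$ be the inverse of $\psi(\tau,\cdot)$. The epigraph of $(\tau,w)\mapsto K(u(\tau,w))$ is the set $\{w\le\psi(\tau,K^{-1}(y))\}$, which is convex. Hence, for every $\lambda>0$,
$$g(\tau,w)=-\lambda K(u(\tau,w))$$
is concave. It is smooth, and it is Lipschitz because $K'$, $\psi_\tau$ and $1/\psi_u$ are bounded. Also $\partial_\tau g(0,w)\ne0$ whenever $a(u(0,w))\ne0$. Such $w\in J$ exist, since $a=a_0\neq0$ on the nonempty set $O\setminus\operatorname{supp}e_1$.

*Step 4: correcting for the noise.* Define
$$G_\lambda(u)=\mathbb E\frac{e^{-\lambda K(u)}}{e^{-\lambda K(u)}+\sum_{j=2}^me^{-\lambda K(W_j)}},\qquad\mathcal L_\lambda(b)=\int G_\lambda b',$$
$$\mathcal M_\lambda(a,b)=\iint\sigma\big(\lambda K(v)-\lambda K(u)\big)\,a'(u)b'(v)\,du\,dv .$$
By dominated convergence, $\mathcal L_\lambda\to\mathcal L$ and $\mathcal M_\lambda\to\mathcal M$ on fixed arguments as $\lambda\to\infty$. We choose $\gamma$ to solve
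$$\mathcal L_\lambda(a)=\mathcal L_\lambda(b)=\mathcal M_\lambda(a,b)=0 .\tag{7.4}$$
The first equation gives $\gamma_0=-\mathcal L_\lambda(a_0)/\mathcal L_\lambda(e_1)$, which tends to zero. The other two form a linear system in $(\gamma_1,\gamma_2)$ whose matrix tends to the identity and whose right side tends to zero. For large $\lambda$, (7.4) thus has a solution with $\|\gamma\|\le\tau_0$.

The variable $u(\tau,W_i)$ has the distribution function on the right of (7.2). Averaging it over a uniform $\tau$ gives $\Phi$. The probability in (a) is therefore
$$\frac1m+\tau_1\mathcal L_\lambda(a)+(\tau_1^2-\tau_0^2/3)\mathcal L_\lambda(b)=\frac1m .$$
For (b), expand the choice probability bilinearly in the two distribution functions (7.2). The leading term is $1/2$. Since $\sigma(x)+\sigma(-x)=1$ and $\int a'=\int b'=0$, the form $\mathcal M_\lambda$ is antisymmetric, and every other term is a multiple of a quantity in (7.4). □

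*Proof.* (of Theorem 3.2) Apply Lemma 7.1 to $W=x_2+x_3$, for which $\Phi(w)=w^2/2$ on $J=(0,1)$. Put
$$f(x)=g\big(\tau_0(2x_1-1),\,x_2+x_3\big).$$
This function is smooth and concave, and it depends on $x_1$. Part (b) gives the assertion for $m=2$.

By part (a), $\mathbb E[Y_if_1(X_{1i})]=0$ for every integrable centered $f_1$. Let $\phi_i=f_2(X_{2i})+f_3(X_{3i})$ be arbitrary. Including $f_1$ changes the risk by
$$\mathbb E\Big[\log\sum_je^{\phi_j+f_1(X_{1j})}-\log\sum_je^{\phi_j}\Big].$$
The vector $(f_1(X_{1j}))_j$ is centered and independent of $\phi$. By Jensen's inequality the change is nonnegative, and it is zero only if $f_1(X_{11})=f_1(X_{12})$ almost surely. That forces $f_1=0$. Hence $f_1^*=0$. □

## 8. Proof of Proposition 3.1

*Proof.* Let $L=\log\sum_{j\ge2}e^{f(X_j)}$ and $G(u)=\mathbb E\,\sigma(u-L)$. We first show that the strictly increasing function $G$ is log-concave for $u\le\max f$. Put $p=\sigma(u-L)$, and let a tilde denote the law reweighted by $p/\mathbb Ep$. Differentiation gives
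$$(\log G)''=\widetilde{\operatorname{Var}}(p)-\tilde{\mathbb E}\,p(1-p)=2\tilde{\mathbb E}p^2-\tilde{\mathbb E}p-(\tilde{\mathbb E}p)^2 .\tag{8.1}$$
If the range of $f$ is at most $\log(m-1)$, then $p\le1/2$ and (8.1) is nonpositive.

Suppose instead that the range is at most $4\log(1+\sqrt2)$. Write $p=\sin^2\beta$, where $\beta=\arctan e^{(u-L)/2}$. The derivative of $\arctan e^y$ is even and decreasing in $|y|$. So $\beta$ lies in an interval $[\beta_-,\beta_+]\subset(0,\pi/2)$ of length at most $\arctan(\sqrt2+1)-\arctan(\sqrt2-1)=\pi/4$. With $p_\pm=\sin^2\beta_\pm$ and $v_\pm=p_\pm(1-p_\pm)$,
$$p_+-p_-=\sin(\beta_++\beta_-)\sin(\beta_+-\beta_-)\le\sin(\beta_++\beta_-)\cos(\beta_+-\beta_-)=\sqrt{v_+}+\sqrt{v_-}.$$
For a fixed mean, (8.1) is largest for a law on the two points $p_\pm$. If their weights are $\kappa$ and $1-\kappa$, the variance is at most
$$\kappa(1-\kappa)(\sqrt{v_+}+\sqrt{v_-})^2\le\kappa v_++(1-\kappa)v_- .$$
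So (8.1) is again nonpositive.

Now suppose $f_k^*=0$. The fitted probabilities are then independent of $(X_{k1},\dots,X_{km})$. Stationarity in $f_k$ and symmetry give $\mathbb E[Y_1b(X_{k1})]=0$ for all bounded centered $b$. Let $\rho$ be the density of $x_{-k}$, and let $u_t(w)=G(f(t,w))\rho(w)$, extended by zero outside the cube. Then $\int u_t=1/m$ for almost every $t$, and hence for all $t$ by continuity. Also $u_t(w)$ is jointly log-concave in $(t,w)$.

We use the equality case of the Prékopa–Leindler inequality (Dubuc, 1977). It says that if nonnegative functions $u,v,h$ have the same finite positive integral and $h((x+y)/2)^2\ge u(x)v(y)$ for all $x,y$, then $v$ is almost everywhere a translate of $u$. So any two functions $u_t$ and $u_{t'}$ are translates. Both have the cube as their support, so the translation is zero. Hence $f(t,\cdot)=f(t',\cdot)$. □

## 9. Proof of Theorem 4.1

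Put $Z_i=\Sigma^{-1/2}X_i$, and regard $f(\cdot,s)$ as a concave $\Lambda$-Lipschitz function of $z=\Sigma^{-1/2}x$. For $v\in\mathbb R^d$, define
$$A(v)=\mathbb E\big[(Y_1-\tfrac1m)\langle v,Z_1\rangle^2\big],\qquad B(v)=\mathbb E\big[Y_3\langle v,Z_1\rangle\langle v,Z_2\rangle\big],$$
$$\Delta(v)^2=\mathbb E\big[p_1^2(1-p_1)^2(\partial_vf(Z_1,S))^2\big].$$
For the unit vector $v_k=\nu_k\Sigma^{-1/2}e_k$, we have $\xi_k=\langle v_k,z\rangle$ and $\Delta(v_k)=\Delta_k$.

**Lemma 9.1.** *For $m\ge3$ there are positive constants $C_1,C_2$, depending only on $m$ and $\Lambda$, such that $\Delta(v)^2\le C_1B(v)-C_2A(v)$ for all $v$.*

*Proof.* The inequality is homogeneous in $v$ and is preserved by averaging over $S$. So we fix $S$ and take $\|v\|=1$. Let $Z\sim N(0,I)$ and $\xi=\langle v,Z\rangle$. For $l\in\mathbb R$, put $p=\sigma(f(Z)-l)$ and
$$P(l)=\mathbb Ep,\qquad D(l)=\mathbb E[p\,\xi],\qquad q(l)=\mathbb E[p^2(1-p)(\partial_vf)^2].$$
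Let $L=\log\sum_{j\ge2}e^{f(Z_j)}$, so that $p_1=\sigma(f(Z_1)-L)$. Put $\bar q=\mathbb Eq(L)$ and $\kappa=1+\Lambda^2/4$. Since $\Delta(v)^2\le\bar q$, it suffices to bound $\bar q$.

*Step 1: fixed competitors.* Suppose first that $f$ is smooth. Let $\mu$ be the standard Gaussian law reweighted by $p/P(l)$. Its density $e^{-\Psi}$ satisfies
$$\nabla^2\Psi=I-(1-p)\nabla^2f+p(1-p)\nabla f\nabla f^T\succeq I+p(1-p)\nabla f\nabla f^T .$$
The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}_\mu h\le\mathbb E_\mu[\nabla h^T(\nabla^2\Psi)^{-1}\nabla h]$ when $\nabla^2\Psi\succ0$. Applied to $h=\xi$, it gives
$$\operatorname{Var}_\mu\xi\le1-\mathbb E_\mu\frac{p(1-p)(\partial_vf)^2}{1+p(1-p)\|\nabla f\|^2}\le1-\frac{q(l)}{\kappa P(l)} .$$
Multiplying by $P(l)$ and rearranging,
$$\frac{q(l)}\kappa\le\mathbb E[p(1-\xi^2)]+\frac{D(l)^2}{P(l)}.$$
This extends to nonsmooth $f$ by mollification, since the mollified gradients are bounded by $\Lambda$ and converge almost everywhere. Setting $l=L$ and averaging,
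$$\frac{\bar q}\kappa\le-A(v)+\mathbb E\frac{D(L)^2}{P(L)}.\tag{9.1}$$

*Step 2: two bounds on $D$.* Let $F$ be the distribution function of $U_1$. Let $H(u)=\mathbb E[\langle v,Z_1\rangle\mathbf 1\{U_1\le u\}]$ and $U^*=\max_{j\ge2}U_j$. Then $D(L)=-\mathbb E[H(U^*)\mid Z_2,\dots,Z_m]$. The conditioning argument for (6.1) gives $B(v)=\int H^2F^{m-3}dF$. By Jensen's inequality,
$$\mathbb ED(L)^2\le\mathbb EH(U^*)^2=(m-1)\int H^2F^{m-2}dF\le(m-1)B(v).$$
Gaussian integration by parts gives $D(l)=\mathbb E[p(1-p)\partial_vf]$, so also $D(l)^2\le q(l)$. For $\eta>0$, we split according to whether $P(L)\ge\eta$ and obtain
$$\mathbb E\frac{D(L)^2}{P(L)}\le\frac{m-1}\eta B(v)+\eta\,\mathbb E\frac{q(L)}{P(L)^2}.\tag{9.2}$$

*Step 3: absorbing the last term.* The variable $L$ is a $\Lambda$-Lipschitz function of $(Z_2,\dots,Z_m)$. Let $l_0=\mathbb EL$. Gaussian concentration gives $\mathbb Ee^{t(L-l_0)}\le e^{t^2\Lambda^2/2}$ for all real $t$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). Hence
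$$\mathbb Ee^{4|L-l_0|}\le\Gamma:=2e^{8\Lambda^2}.$$
Differentiation in $l$ shows that $|P'|\le P$ and $|q'|\le2q$. With Jensen's inequality, these bounds give
$$\bar q\ge q(l_0)\,\mathbb Ee^{-2|L-l_0|}\ge q(l_0)\Gamma^{-1/2},\qquad\frac1m=\mathbb EP(L)\le P(l_0)\Gamma^{1/4}.$$
Therefore
$$\mathbb E\frac{q(L)}{P(L)^2}\le\Gamma\,\frac{q(l_0)}{P(l_0)^2}\le m^2\Gamma^2\bar q .$$
Take $\eta=1/(2\kappa m^2\Gamma^2)$. Then (9.1) and (9.2) yield $\bar q\le2\kappa\big((m-1)B(v)/\eta-A(v)\big)$. □

*Proof.* (of Theorem 4.1) Condition on the functions $\hat\xi_k=\langle\hat v_k,z\rangle$. By assumption, $\|\hat v_k-v_k\|^2\le t_N\le1$. The summands of $\hat A_k$ and $\hat B_k$ thus have subexponential norms bounded by an absolute constant. By Bernstein's inequality and a union bound, with probability at least $1-\alpha$,
$$|\hat A_k-A(\hat v_k)|+|\hat B_k-B(\hat v_k)|\le C_3t_N\quad\text{for all }k,$$
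where $C_3$ is absolute. Set $C_0=C_3+2$, and work on this event.

Suppose feature $k$ is irrelevant. The variables $\langle v_k,Z_i\rangle$ are then jointly independent of the choice and the components of the $Z_i$ orthogonal to $v_k$. So $v_k$ lies in the kernels of the quadratic forms $A$ and $B$, and
$$|A(\hat v_k)|+|B(\hat v_k)|=|A(\hat v_k-v_k)|+|B(\hat v_k-v_k)|\le2t_N .$$
Hence feature $k$ is discarded.

Conversely, if feature $k$ is discarded, then $|A(\hat v_k)|+|B(\hat v_k)|\le(C_0+C_3)t_N$. By Lemma 9.1, $\Delta(\hat v_k)^2\le C_4t_N$ with $C_4=C_4(m,\Lambda)$. The function $\Delta$ is a seminorm bounded by $\Lambda\|\cdot\|/4$. So $\Delta_k\le(\sqrt{C_4}+\Lambda/4)\sqrt{t_N}$, and any $C>(\sqrt{C_4}+\Lambda/4)^2$ works. □

## 10. Proof of Theorem 4.2

We use the second moment method, hiding one argument of the utility in a random dense direction.

*Proof.* Let $g:\mathbb R^2\to\mathbb R$ be concave and $\Lambda$-Lipschitz. For independent $t,z\sim N(0,I_m)$, let $p_i(t,z)$ be the logit probabilities for the utilities $g(t_j,z_j)$. Put
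$$\bar p_i(t)=\mathbb E[p_i\mid t],\qquad I(g)=m\sum_i\operatorname{Var}\bar p_i(t).$$
Let $n=\lfloor d/2\rfloor\ge16$. For $k\le n$ and $\vartheta\in\{\pm n^{-1/2}\}^n$, define
$$f_{k,\vartheta}(x)=g\Big(x_k,\ \sum_{j=1}^n\vartheta_jx_{n+j}\Big).$$
These utilities are concave and $\Lambda$-Lipschitz. Suppose that $\Delta_k\ge\delta$ for them. We claim that screening at level $\delta$ requires
$$N\,I(g)+\frac{m^2N^2}{2n}\ge\log\frac n8 .\tag{10.1}$$

Let $\mathbb P_0$ be the law of the sample when $f=0$. Let $\mathbb P_k$ be its law under $f_{k,\vartheta}$, averaged over a uniform $\vartheta$. For one purchase with choice $i$, the likelihood ratio of $f_{k,\vartheta}$ against $f=0$ is $mp_i$.

For two directions $\vartheta,\vartheta'$, the corresponding vectors $z,z'$ are standard Gaussian with coordinatewise correlation $\rho=\langle\vartheta,\vartheta'\rangle$. Hermite expansion gives $\mathbb E\,h(z)h(z')\le(\mathbb Eh)^2+|\rho|\,\mathbb Eh^2$ for square integrable $h$. Applying this for fixed $t$, the inner product of the two likelihood ratios is
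$$m\sum_i\mathbb E[p_i(t,z)p_i(t,z')]\le1+I(g)+m|\rho| .$$
For independent uniform $\vartheta,\vartheta'$, the correlation $\rho$ is an average of $n$ independent signs. Hence
$$\mathbb E_0\Big(\frac{d\mathbb P_k}{d\mathbb P_0}\Big)^2\le e^{NI(g)}\,\mathbb Ee^{Nm|\rho|}\le2\exp\Big(NI(g)+\frac{m^2N^2}{2n}\Big).$$
Let $E_k$ be the event that $k$ is the only feature kept among $1,\dots,n$. These events are disjoint, so $\mathbb P_0(E_k)\le1/n$ for some $k$. Screening requires $\mathbb P_k(E_k)\ge1/2$. By Cauchy–Schwarz, $1/4\le n^{-1}\mathbb E_0(d\mathbb P_k/d\mathbb P_0)^2$, which proves (10.1).

(a) For $0<a<1$, take $g(t,z)=-\Lambda|at+\sqrt{1-a^2}\,z|$. The vector $y=at+\sqrt{1-a^2}\,z\in\mathbb R^m$ is standard Gaussian, and each $p_i$ is an even function of $y$ that does not otherwise depend on $a$. So $\Delta_k=a\delta_0$, where $\delta_0>0$ depends only on $m$ and $\Lambda$.

Conditioning on $t$ multiplies the Hermite component of degree $j$ by $a^j$. Evenness removes degree one. Thus $\operatorname{Var}\bar p_i\le a^4\,\mathbb Ep_i^2$, and $I(g)\le ma^4$. Take $a=\delta/\delta_0$ in (10.1).

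(b) Apply Lemma 7.1 with $m=2$, standard Gaussian $W_i$ and $J=(-2,-1)$. Call the resulting function $g_0$, and let $\Lambda_0$ be its Lipschitz constant. Extend it to $\mathbb R^2$ by $y\mapsto\sup_x\{g_0(x)-\Lambda_0\|x-y\|\}$, which preserves concavity and the Lipschitz constant. For $0<a<1$, take $g(t,z)=g_0(at,z)$.

By Lemma 7.1(b), $\bar p_i(t)=1/2$ whenever $|t_1|,|t_2|\le\tau_0/a$. Therefore
$$I(g)\le\mathbb P\big(\max\{|t_1|,|t_2|\}>\tau_0/a\big)\le4e^{-\tau_0^2/(2a^2)} .$$
Since $\partial_\tau g_0(0,\cdot)$ is continuous and not identically zero, Fatou's lemma gives $\liminf_{a\to0}\Delta_k/a>0$. So there is an absolute $\delta_1>0$ with $\Delta_k\ge a\delta_1$ for all small $a$. Take $a=\delta/\delta_1$ in (10.1). □
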